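\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\etab}{\bar\eta}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\gn}{\,|\,}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\wid}{\operatorname{wid}}

\title{Obtaining the Markov Tree Mixing Bound\\ by Tracing a Disagreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich showed that a Markov tree process with width at most $L$ and
contraction coefficients at most $\theta$ has mixing coefficients
$\etab_{ij}\le(1-(1-\theta)^L)^{\floor{(j-i)/L}}$, and hence exhibits
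concentration of measure. His proof develops a calculus of tensor products of
stochastic matrices. We give a short proof from first principles. Two copies of
the process are driven by the same independent uniform variables, one per node,
and the copies can disagree on a level only if every intervening level holds a
variable smaller than $\theta$. The bound is read off from the probability of
this event. The same construction, together with Harris's inequality, yields the
sharp form of the estimate.
\end{abstract}

\section{Introduction}

\subsection{Background}

Beginning with Marton's work on Markov chains \cite{marton}, many concentration
inequalities for dependent variables have been derived from mixing conditions.
The condition relevant here is the following. Let $(X_1,\ldots,X_n)$ have
distribution $\mu$ on $\Omega^n$. For $i<j$, its \emph{$\eta$-mixing
coefficient} is
\begin{equation}\label{eq:eta}
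\etab_{ij}=\max_{y\in\Omega^{i-1},\;w,w'\in\Omega}
\nrm{\mu(X_j^n\in\cdot\gn X_1^i=yw)-\mu(X_j^n\in\cdot\gn X_1^i=yw')},
\end{equation}
where the norm is total variation (see Section~\ref{sec:notation}). Form the
upper-triangular matrices $\Delta$ and $\Gamma$ with unit diagonal and with
entries $\etab_{ij}$ and $\sqrt{\etab_{ij}}$, respectively, above it. A function
$f$ that is $1$-Lipschitz in the Hamming metric then satisfies
\begin{equation}\label{eq:hamming}
\mu\{|f-\mu f|>t\}\le 2\exp\left(-\frac{t^2}{2n\nrm{\Delta}_\infty^2}\right)
\end{equation}
\cite{cckr,kr}. If $\Omega\subset[0,1]$ and $f$ is convex and $1$-Lipschitz on
$[0,1]^n$ in the Euclidean metric, then by Samson's inequality \cite{samson},
\begin{equation}\label{eq:samson}
\mu\{|f-\mu f|>t\}\le 2\exp\left(-\frac{t^2}{2\nrm{\Gamma}_2^2}\right).
\end{equation}

The main theorem of Kontorovich \cite{kont} (see also \cite{kont06}) bounds
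$\etab_{ij}$ for Markov processes indexed by trees. Its proof first reduces to
the subtree below $i$. It then writes the transitions between levels as tensor
products, bounds their contraction coefficients by a tensorization inequality,
and chains the bounds by the Markov contraction lemma. One more stochastic
matrix accounts for the level that is split by $j$.

The closest later result we know is due to Polyanskiy and Wu
\cite[Theorem~8]{pw}, who bound total variation contraction in any Bayesian
network by a percolation probability. Kontorovich's theorem can be deduced from
theirs by passing to the subtree below $i$ and estimating that probability. Their
proof uses a coupling that is optimal simultaneously for two joint distributions
and for a pair of their marginals. This gives a recursion over sets of nodes,
which is compared by induction with a recursion for percolation. In another
direction, Shriver \cite{shriver} and Li \cite{li} prove Hamming concentration on
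trees without going through $\etab_{ij}$.

\begin{remark}
The ideas used below have precedents, and we claim no new coupling technique.
Coupling optimally one coordinate at a time is the method of
\cite{marton,samson}, and it is standard on trees (see, e.g., \cite{msw}).
Comparing paths of disagreement with independent percolation is due to van den
Berg and Maes \cite{bm}. The observation that one thin level can erase all
information is used by Makur, Mossel and Polyanskiy \cite[Proposition~3]{mmp} for
networks of binary symmetric channels. Our contribution is a direct argument,
built on these ideas, that needs none of the machinery of \cite{kont} or
\cite{pw}.
\end{remark}

\subsection{Main results}

We prove Kontorovich's bound, stated as Theorem~\ref{thm:main}, under its
original hypotheses and with its original constants. The proof rests on a single
implication, (\ref{eq:key}), and quotes no outside result. It uses no contraction
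lemma, tensorization inequality, reduction to a subtree, or recursion over sets
of nodes. It also allows the two pasts in (\ref{eq:eta}) to differ in every
coordinate.

As a supplement, Proposition~\ref{prop:sharp} obtains from the same implication
the best possible bound in terms of $\theta$, $L$ and $\floor{(j-i)/L}$. For
fixed $\theta$, this lowers the resulting estimates of $\nrm{\Delta}_\infty$ and
$\nrm{\Gamma}_2$ from exponential in $L$ to order $L\log L$.

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:sampling} records the
one elementary lemma we need, and Section~\ref{sec:trees} treats trees.

\subsection{Notation and definitions}\label{sec:notation}

As in \cite{kont}, the state space $\Omega$ is finite. We abbreviate
$(x_i,\ldots,x_j)$ to $x_i^j$, write $yw$ for the sequence $y$ followed by $w$,
and put $0^0=1$. The total variation distance between two distributions on a
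finite set is
\[
\nrm{p-q}=\tfrac12\sum_s|p(s)-q(s)|=\max_A|p(A)-q(A)|.
\]
If $Z\sim p$ and $Z'\sim q$ are defined on one probability space, the events
$\{Z\in A\}$ and $\{Z'\in A\}$ differ only where $Z\ne Z'$. Hence
\begin{equation}\label{eq:coupling}
\nrm{p-q}\le\Prob\{Z\ne Z'\}.
\end{equation}

\section{Sampling from two distributions}\label{sec:sampling}

The following is the textbook optimal coupling, realized on the unit interval.

\begin{lemma}\label{lem:sample}
Let $p,q$ be distributions on $\Omega$ and let $U$ be uniform on $[0,1)$. There
are step functions $F,G:[0,1)\to\Omega$ such that $F(U)\sim p$, $G(U)\sim q$, and
$F(t)=G(t)$ for all $t\ge\nrm{p-q}$.
\end{lemma}

\begin{proof}
Put $\delta=\nrm{p-q}$. The function $m=\min(p,q)=\frac12(p+q-|p-q|)$ sums to
$1-\delta$. Cut $[\delta,1)$ into intervals of lengths $m(s)$, $s\in\Omega$, and
let $F=G=s$ on the interval belonging to $s$. On $[0,\delta)$ do the same with
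lengths $p(s)-m(s)$ for $F$ and $q(s)-m(s)$ for $G$.
\end{proof}

\section{Markov tree processes}\label{sec:trees}

\subsection{Graph theory}

Let $T$ be a rooted tree on the nodes $1,\ldots,n$, whose edges $(u,v)\in E$ point
from parent to child. The \emph{depth} $\dep(v)$ is the distance from the root to
$v$. The nodes of depth $d$ form the \emph{level} $\lev(d)$, and the \emph{width}
$\wid(T)$ is the size of the largest level. Following \cite{kont}, we assume the
numbering is breadth-first:
\begin{equation}\label{eq:bfs}
\dep(u)<\dep(v)\quad\Longrightarrow\quad u<v.
\end{equation}
The order inside each level is arbitrary.

\subsection{Markov tree measure}

Given a distribution $p_0$ and a transition kernel $p_{uv}$ for every edge, the
\emph{Markov tree process} has distribution
\[
\mu(x)=p_0(x_1)\prod_{(u,v)\in E}p_{uv}(x_v\gn x_u),\qquad x\in\Omega^n.
\]
Parents precede their children. Thus, to sample from $\mu(\cdot\gn X_1^i=x)$, one
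starts with $x$ and draws $X_v$ from $p_{uv}(\cdot\gn X_u)$ for $v=i+1,\ldots,n$
in turn, where $u$ is the parent of $v$. For pasts $x$ of probability zero we take
this as the definition; omitting such pasts from (\ref{eq:eta}) could only
decrease $\etab_{ij}$.

\subsection{Statement of result}

\begin{theorem}[Kontorovich \cite{kont}]\label{thm:main}
Consider a Markov tree process with $\wid(T)\le L$ whose contraction coefficients
\[
\theta_{uv}=\max_{s,s'\in\Omega}\nrm{p_{uv}(\cdot\gn s)-p_{uv}(\cdot\gn s')},
\qquad (u,v)\in E,
\]
are all at most $\theta<1$. For every $1\le i<j\le n$,
\begin{equation}\label{eq:main}
\etab_{ij}\le\left(1-(1-\theta)^L\right)^{\floor{(j-i)/L}}.
\end{equation}
\end{theorem}

Summing the geometric series gives $\nrm{\Delta}_\infty\le L(1-\theta)^{-L}$ for
integer $L$, uniformly in $n$.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix any two pasts $x,x'\in\Omega^i$, and let $U_{i+1},\ldots,U_n$ be independent
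and uniform on $[0,1)$. Start with $Y_1^i=x$ and $Z_1^i=x'$. For
$v=i+1,\ldots,n$ in turn, with $u$ the parent of $v$, apply
Lemma~\ref{lem:sample} to $p_{uv}(\cdot\gn Y_u)$ and $p_{uv}(\cdot\gn Z_u)$, and
set $Y_v=F(U_v)$, $Z_v=G(U_v)$. Since $U_v$ is independent of everything drawn
earlier, $Y\sim\mu(\cdot\gn X_1^i=x)$ and $Z\sim\mu(\cdot\gn X_1^i=x')$. The two
distributions used at $v$ are within distance $\theta$, and they are equal if
$Y_u=Z_u$. So for every $v>i$,
\begin{equation}\label{eq:key}
Y_v\ne Z_v\quad\Longrightarrow\quad U_v<\theta\ \text{ and }\ Y_u\ne Z_u.
\end{equation}

Let $a=\dep(i)$ and $b=\dep(j)$. By (\ref{eq:bfs}), the nodes $j,\ldots,n$ have
depth at least $b$, and (\ref{eq:key}) applies at every node of depth greater
than $a$. Suppose $Y_j^n\ne Z_j^n$. Following (\ref{eq:key}) from a disagreeing
node toward the root, we find on each of the levels $a+1,\ldots,b$ a node $v$
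with $U_v<\theta$. A given level has such a node with probability at most
$1-(1-\theta)^L$, independently of the other levels. Therefore
\[
\Prob\{Y_j^n\ne Z_j^n\}\le\left(1-(1-\theta)^L\right)^{b-a},
\]
and by (\ref{eq:coupling}) the same bound holds for $\etab_{ij}$.

Finally, the nodes $i,\ldots,j$ lie on the levels $a,\ldots,b$. Hence
$j-i<(b-a+1)L$, that is, $\floor{(j-i)/L}\le b-a$.
\end{proof}

This completes the proof of the main theorem; the rest of the paper records what
else (\ref{eq:key}) gives. First, (\ref{eq:key}) holds with $\theta_{uv}$ in
place of $\theta$, so the same argument shows, for a tree of any width,
\[
\etab_{ij}\le\prod_{d=\dep(i)+1}^{\dep(j)}
\Bigl(1-\prod_{(u,v)\in E:\;v\in\lev(d)}(1-\theta_{uv})\Bigr).
\]
For pasts that differ only at $i$, as in (\ref{eq:eta}), implication
(\ref{eq:key}) also confines all later disagreements to descendants of $i$. We may
therefore replace $j$ on the right by the first descendant $j_0\ge j$ of $i$, and
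$\etab_{ij}=0$ if there is none. This recovers the main technical lemma of
\cite{kont}.

Second, we have not yet used that the nodes found on successive levels form a
path. To exploit this we quote Harris's inequality \cite{harris}: if
$A_1,\ldots,A_k$ are events whose indicators are nonincreasing functions of the
same finite family of independent Bernoulli variables, then
$\Prob(\bigcap_r A_r)\ge\prod_r\Prob(A_r)$.

\begin{proposition}\label{prop:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, with $h=\floor{(j-i)/L}$,
\begin{equation}\label{eq:sharp}
\etab_{ij}\le 1-(1-\theta^h)^L.
\end{equation}
For all integers $L,h\ge1$ and all $0<\theta<1$, equality holds for some process
and some $i,j$ with $j-i=hL$.
\end{proposition}

\begin{proof}
The case $h=0$ is trivial. Otherwise keep the notation of the previous proof, so
that $1\le h\le b-a$. For $v\in\lev(b)$, let $B_v$ be the event that $U_r<\theta$
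whenever $r$ is $v$ or one of its $h-1$ nearest ancestors. Then
$\Prob(B_v)=\theta^h$, and by (\ref{eq:key}), $Y_j^n\ne Z_j^n$ forces some $B_v$
to occur. The complements of the $B_v$ are nonincreasing in the indicators of the
events $\{U_r<\theta\}$. By Harris's inequality, the probability that no $B_v$
occurs is at least $(1-\theta^h)^L$, which proves (\ref{eq:sharp}).

For equality, give the root $L$ children, and hang $L$ disjoint paths of $h$ nodes
each from the first child, $i=2$. The last level then begins at $j=2+hL$. Take
$\Omega=\{0,1\}$, $p_0(1)=1$, and on every edge $p_{uv}(1\gn1)=\theta$,
$p_{uv}(1\gn0)=0$. Given $X_2=0$, the last level is identically zero. Given
$X_2=1$, it consists of $L$ independent Bernoulli$(\theta^h)$ variables. These two
distributions are at distance $1-(1-\theta^h)^L$.
\end{proof}

Bound (\ref{eq:sharp}) is never worse than (\ref{eq:main}) for integer $L$: in an
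$h\times L$ array of independent coins showing heads with probability $\theta$, a
column of heads puts a head in every row. It also gives
$\etab_{ij}\le\min\{1,L\theta^h\}$. With $k=\lceil(\log L)/(1-\theta)\rceil$ we
have $L\theta^k\le1$, so every row sum and column sum of $\Delta$ and of $\Gamma$
is at most
\[
L\sum_{h\ge0}\min\bigl\{1,\sqrt{L\theta^h}\bigr\}
\le L\left(k+\frac1{1-\sqrt\theta}\right)
\le\frac{L(3+\log L)}{1-\theta}.
\]
Since $\nrm{\Gamma}_2^2\le\nrm{\Gamma}_1\nrm{\Gamma}_\infty$, this quantity bounds
both $\nrm{\Delta}_\infty$ in (\ref{eq:hamming}) and $\nrm{\Gamma}_2$ in
(\ref{eq:samson}). For the Hamming metric, Shriver's inequality
\cite[Theorem~1]{shriver} already gives a constant linear in $L$, so the gain is
of interest mainly for convex functions.

\end{document}
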